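# SECOND-ORDER OPTIMAL ERROR EXPONENTS FOR FIXED-BUDGET CLUSTER IDENTIFICATION THROUGH PAIRWISE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must recover a partition of $N$ items from $T$ adaptive pairwise queries. Responses are Bernoulli, with unknown means $p>1/2$ inside clusters and $q<1/2$ across them. The best decay rate $\Gamma^*$ of the *posterior* error is known, but it does not determine the decay rate of the probability of returning a wrong partition. We determine the optimal worst-case ratio of the latter rate to $\Gamma^*$ through second order in $N$. It is

$$1-\frac{3\sqrt3}{8}\sqrt{\frac{d(p,q)}{N\,d(q,p)}}+O\Big(\frac{\log N}{N}\Big),$$

where $d$ is the Bernoulli KL divergence. A single polynomial-time algorithm attains this ratio without knowing $p$, $q$ or the number of clusters. A variant keeps the optimal posterior exponent on every instance, and its error exponent is at least $(1-O(N^{-1/2}))\Gamma^*$ unless the number of clusters is within a constant of $1$ or $N$. Some exception is unavoidable: on large two-cluster instances with symmetric noise, every consistent posterior-optimal algorithm has error exponent below $\frac34\Gamma^*$.

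## 1 Introduction

Asking whether two items belong together is a basic operation in crowdsourced clustering and entity resolution (Mazumdar & Saha, 2017). When answers are noisy and queries can be repeated, the learner must decide how to divide its effort among the pairs. Chen et al. (2023) give high-probability recovery guarantees for this model, and Teo et al. (2026) identify its fixed-confidence complexity, a max–min information value $\Gamma^*$.

Anonymous (2026) treats a fixed budget. That paper proves that the posterior mass of incorrect partitions decays almost surely at rate at most $\Gamma^*$, and that its algorithm PSPCI attains this rate. It leaves two problems open: characterizing the unconditional error probability, and obtaining guarantees with scalable computation.

The first problem requires a different analysis. An almost-sure rate describes typical histories, whereas errors come from exponentially rare ones, on which the estimated partition and response probabilities can both be wrong. In best-arm identification (BAI), this costs a factor logarithmic in the number of arms (Carpentier & Locatelli, 2016; Ariu et al., 2021). We show that for pairwise clustering the relative cost tends to zero, and we find its leading constant.

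We prove three things.

- **Matching bounds on the error exponent.** We find the largest fraction of $\Gamma^*$ that can be guaranteed for all partitions at once, including the exact coefficient of $N^{-1/2}$ (Theorems 1 and 2).
- **A strengthening of the posterior theorem.** One efficient algorithm has posterior exponent exactly $\Gamma^*$ on every instance, together with a finite-budget bound on its error probability (Theorem 3).
- **A conflict between the two criteria.** Posterior optimality forces a constant-factor loss on some instances with few clusters. There, the algorithm of Theorem 2 has a strictly larger error exponent than PSPCI (Theorem 4).

## 2 Problem Setting

Let $N\ge2$, let $\mathcal I$ be the set of pairs of items, and put $K=\binom N2$. An instance is $\theta=(c,p,q)$, where $c$ is a partition of $[N]$, $p\in\mathcal P=(1/2,1)$ and $q\in\mathcal Q=(0,1/2)$. A query to $e\in\mathcal I$ returns a fresh Bernoulli variable. Its mean $\mu_e(\theta)$ is $p$ if $c$ joins $e$ and $q$ if $c$ separates it.

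An algorithm specifies, for each budget $T$, an adaptive sampling rule and a recommendation $\widehat c_T$. The experiments for different budgets share a probability space. We write $\widehat\lambda_T$ for the vector of query proportions. The *error exponent* is

$$E(\theta):=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta(\widehat c_T\ne c).$$

The algorithm is *consistent* if its error probability tends to zero on every instance.

**Posterior benchmark.** Let $\mathrm{Alt}(\theta)$ consist of the instances whose partition differs from $c$. For a probability vector $\lambda$ on $\mathcal I$, set

$$D(\theta,\theta';\lambda):=\sum_e\lambda_e\,d(\mu_e(\theta),\mu_e(\theta')),\qquad J(\theta;\lambda):=\inf_{\theta'\in\mathrm{Alt}(\theta)}D(\theta,\theta';\lambda),$$

and $\Gamma^*(\theta):=\sup_\lambda J(\theta;\lambda)$. Fix any full-support product prior on $(c,p,q)$, with posterior $\Pi_T$. An algorithm is *posterior optimal* if, for every $\theta$,

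$$-\frac1T\log\Pi_T(\mathrm{Alt}(\theta))\to\Gamma^*(\theta)\qquad\mathbb P_\theta\text{-almost surely.}$$

**Instance quantities.** Let $M$ be the number of clusters, and let $u$ be half the number of items in nonsingleton clusters. Put $v=\binom M2$ and $H=u+v$. Then $u\ge(N-M)/2$, $H\ge N/2$ and $M\le2\sqrt H$. Define

$$d_1=d(p,q),\qquad d_0=d(q,p),\qquad \rho=\frac{d_1}{d_0},\qquad W=u+\rho v,\qquad \overline\Gamma(\theta)=\frac{d_1}{W}.$$

Lemma 4 shows that $\overline\Gamma\ge\Gamma^*$. Also let $h=\min\{d(1/2,p),d(1/2,q)\}$.

Throughout, $C,C_0,C_1,\dots$ are positive constants depending only on $(p,q)$, and $C$ may change between occurrences. "Large $N$" means that $N$ exceeds such a constant. Limits in $T$ are taken with $N$ fixed.

## 3 Algorithm

The algorithm stores a table $m\in[0,1]^{\mathcal I}$ of moving averages. Each table proposes a partition and an allocation that tests it. Conflicting proposals are settled by direct queries. Set

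$$\ell=\log N,\qquad\gamma=\ell/N,\qquad A=\lceil1/\gamma\rceil.$$

**Balanced allocations.** Given $c$, assign weight $w_e(c)=1/(n-1)$ to a pair inside a cluster of size $n$. Assign weight $1/(nn')$ to a pair between clusters of sizes $n$ and $n'$. Joined pairs then have total weight $u$, and separated pairs have total weight $v$. For $x\in[0,1]$, put

$$y=1-x,\qquad a=x/u,\qquad b=y/v.$$

The allocation $\nu^{c,x}$ equals $aw_e$ on joined pairs and $bw_e$ on separated pairs. Define

$$S=\inf_{t\in\mathcal Q}\{a\,d(p,t)+y\,d(q,t)\},\qquad U=\inf_{t\in\mathcal P}\{b\,d(q,t)+x\,d(p,t)\},$$

and $G_\theta(x)=\min\{S,U\}$. If $u=0$ we force $x=0$, and if $v=0$ we force $x=1$. We then omit $S$ or $U$ respectively, together with every term or assertion about the absent type of pair.

The infima are obtained at $t=\min\{\frac12,\frac{ap+yq}{a+y}\}$ and $t=\max\{\frac12,\frac{bq+xp}{b+x}\}$. Thus $G_\theta$ is explicit. It is concave in $x$ and jointly continuous in $(x,p,q)$.

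**From a table to an allocation.** Mark the pairs with $m_e\ge1/2$. If some triangle has exactly two marked pairs, then $m$ casts no vote and $\lambda(m)$ is uniform on that triangle.

Otherwise the marks define a partition $c'$, with quantities $M',u',v',H'$, and $m$ *votes for* $c'$. Let $p'$ and $q'$ be the $w(c')$-weighted averages of $m$ over the joined and the separated pairs. Put $\theta'=(c',p',q')$ and choose $x$ as follows. Use the forced value if $u'v'=0$. Otherwise use $x=1/2$ if $(p',q')\notin\mathcal P\times\mathcal Q$. In all remaining cases, use one of two rules, fixed in advance.

- **Rule P.** Let $x$ maximize $G_{\theta'}$.
- **Rule E.** With $\rho'=d(p',q')/d(q',p')$ and $\tau(r)=r\big(1+\frac{rM'}{u'+rv'}\big)$, let
$$x=\frac1{1+2\gamma}\Big(\frac{u'}{u'+\tau(\rho')v'}+\gamma\Big).$$

Finally, with $\nu=\nu^{c',x}$, set

$$\psi_e=1+\sqrt\ell\,|m_e-\mu_e(\theta')|,\qquad Z=\sum_e\nu_e\psi_e,\qquad\lambda_e(m)=\nu_e\psi_e/Z.$$

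**Algorithm 1** (Track-and-Vote)

**Require:** budget $T\ge4K^2$, and Rule P or Rule E.

1. Set $B=\lceil\sqrt T\rceil$ and $R=\lfloor(T-KB)/(B+K)\rfloor$. Query every pair $B$ times, and let $m$ be the table of sample means.
2. Perform $R$ steps, each of one of the following types.
   - *Comparison, if two partitions hold tokens.* Query $B$ times a pair on which they disagree. Remove one token from the partition contradicted by the majority response, breaking ties arbitrarily.
   - *Sampling, otherwise.* Record the vote of $m$, if any. A partition receives one token on every $A$-th vote for it. Query each $e$ exactly $n_e=\lceil B\lambda_e(m)\rceil$ times. With $s_e$ positive responses, update $m_e\leftarrow(1-n_e/B)m_e+s_e/B$.
3. Spend any remaining queries arbitrarily. Return a partition with the most tokens.

Besides recording responses and votes, each of the at most $\sqrt T$ steps takes $O(N^3)$ arithmetic operations. Rule P also maximizes one explicit concave function of one variable.

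## 4 Theoretical Guarantees

Define

$$\beta(M):=\frac{2\rho^2M^3}{(N+\rho M^2)^2},\qquad\beta^*:=\frac{3\sqrt3}{8}\sqrt{\frac\rho N}.$$

We have $\beta(M)=\sqrt{\rho/N}\,f(M\sqrt{\rho/N})$ with $f(t)=2t^3/(1+t^2)^2$. The function $f$ is Lipschitz and is maximal at $t=\sqrt3$. Hence $\beta$ is $(C/N)$-Lipschitz, and $\beta^*$ is its maximum over real $M\ge0$.

**Theorem 1 (Error probability lower bound).** *Fix $(p,q)$ and let $N$ be large. Every algorithm, even one that is given $(p,q)$, satisfies*

$$\min_c\frac{E(c,p,q)}{\Gamma^*(c,p,q)}\le1-\beta^*+\frac CN.$$

*Moreover, if its error probability tends to zero at $(c',p,q)$, then some single merge or split $c$ of $c'$ has $E(c,p,q)\le\overline\Gamma(c',p,q)$.*

**Theorem 2 (Error probability upper bound).** *On every instance, Algorithm 1 with Rule E satisfies*

$$E(\theta)\ge\Big(1-\beta(M)-\frac{C\log N}{N}\Big)\overline\Gamma(\theta).$$

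Since $\overline\Gamma\ge\Gamma^*$, the two theorems give

$$\sup_{\text{algorithms}}\ \min_c\frac{E(c,p,q)}{\Gamma^*(c,p,q)}=1-\frac{3\sqrt3}{8}\sqrt{\frac{d(p,q)}{N\,d(q,p)}}+O\Big(\frac{\log N}{N}\Big).$$

In particular, knowing $(p,q)$ improves neither the first nor the second term.

**Theorem 3 (Both criteria together).** *Algorithm 1 with Rule P is posterior optimal for every $N\ge2$. It satisfies $E(\theta)\ge\Gamma^*(\theta)/C$ on every instance. There is $C_0$ such that*

$$E(\theta)\ge\big(1-C/\sqrt N\big)\Gamma^*(\theta)\qquad\text{whenever }C_0\le M\le N-C_0.$$

These guarantees also hold at finite budgets. If $\underline E$ is any of the lower bounds on $E(\theta)$ in Theorems 2 and 3, then for all $T\ge4K^2$,

$$\mathbb P_\theta(\widehat c_T\ne c)\le\exp\big(-\underline E\,T+CK\sqrt T\log T\big).\tag{1}$$

**Theorem 4 (Cost of posterior optimality).** *Fix $M\ge2$ and $q=1-p$, and allow constants to depend on $M$. For large $N$, every consistent posterior-optimal algorithm satisfies, on every partition with $M$ clusters,*

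$$E(\theta)\le\Big[\binom{M+1}2\frac{d(p,1/2)}{d(p,1-p)}+\frac C{\sqrt N}\Big]\Gamma^*(\theta).$$

*The ratio $d(p,1/2)/d(p,1-p)$ is below $1/4$ and tends to zero as $p\to1$.*

PSPCI is posterior optimal. It is also consistent, because its error probability is $\mathbb E_\theta\Pi_T(\mathrm{Alt}(\theta))$. So on large symmetric two-cluster instances, the exponent of Rule E is more than $4/3$ times that of PSPCI. The guaranteed factor is unbounded as $p\to1$.

## 5 Proof Sketch of the Upper Bounds

Fix the true instance $\theta$ and write $\mu=\mu(\theta)$. Define the cost of a table and the least cost of a wrong table by

$$F(m):=\sum_e\lambda_e(m)\,d(m_e,\mu_e),\qquad\Phi:=\inf\{F(m):m\text{ does not vote for }c\}.$$

**Lemma 1 (From tables to errors).** *Inequality (1) holds with $\underline E=\frac A{A+1}\min\{\Phi,h/A\}$.*

**Lemma 2 (Cost of a wrong table).** *Under Rule P, $\Phi\ge\overline\Gamma/C$ always, and $\Phi\ge(1-C/\sqrt N)\overline\Gamma$ if $C_0\le M\le N-C_0$. Under Rule E, $\Phi\ge(1-\beta(M)-C\gamma)\overline\Gamma$.*

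Lemma 1 rests on a dichotomy. On an erroneous run, either many tables are wrong or the true partition loses many comparisons. Comparisons occupy at most a $\gamma$ fraction of the steps.

Lemma 2 is the main step. The factors $\psi_e$ reduce an arbitrary table to its two averages $(p',q')$, at a relative loss of $O(\gamma)$. A counting argument then shows that a cheap table must vote for a partition close to $c$. Errors in $(p',q')$ lower the cost linearly but raise it quadratically, so their net effect is small.

The second-order term comes from the variation of the benchmark between neighboring partitions. Merging two clusters of $c'$ raises $\overline\Gamma$ by a factor of about $1+\delta$, where $\delta=\rho M'/(u'+\rho v')$. Separated pairs therefore need that factor more queries. They use a fraction $\rho v'/(u'+\rho v')$ of the budget, and multiplying this fraction by $\delta$ leads to $\beta(M')$. Joined pairs need not offer any compensating saving, because moving one item to another cluster can leave $M'$ unchanged. The appendices give complete proofs.

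## 6 Comparison to Related Works

The closest work is Anonymous (2026). Theorem 3 retains its optimal posterior exponent and adds a bound on the error probability. Algorithm 1 also avoids PSPCI's projection onto all partitions and its sampling over exponentially many splits. Lemma 5 comes from that paper's lower-bound proof. Lemma 4(a) refines the merge/split reduction of Teo et al. (2026) to a problem in one variable.

For general identification problems, Komiyama et al. (2022) and Degenne (2023) study the worst-case ratio of an error exponent to a benchmark, and we adopt their criterion. Komiyama et al. characterize the optimal ratio for BAI by a variational problem whose matching algorithm is computationally impractical. Our moving-average update and the convexity argument behind it come from their delayed optimal tracking. The cancellation of tokens is modeled on the majority vote of Boyer & Moore (1991). Lemma 1 assembles these tools. What is specific to this paper is the allocation $\lambda(m)$, its analysis, and the converse constructions.

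Balagopalan et al. (2026) convert fixed-confidence BAI algorithms into fixed-budget ones at a logarithmic loss. Ariu et al. (2021) separate posterior rates from error rates in BAI. We know of no earlier result for the present model that attains $(1-o(1))\Gamma^*$ as an error exponent.

## 7 Conclusions and Future Work

For fixed response probabilities, the posterior benchmark is attainable as an error exponent up to a relative loss of order $N^{-1/2}$, whose optimal constant we determined. Our results are theoretical, and their constants and thresholds are not optimized. They do not give the exact optimal ratio for a given small $N$, and they are not uniform as $(p,q)$ approaches the boundary of $\mathcal P\times\mathcal Q$. We leave both questions open.

## A Proofs of the Lower Bounds

### A.1 Comparing two partitions (Lemma 3)

**Lemma 3.** *Let $c'\ne c$. Let $k_1$ be the $w(c')$-weight of the pairs joined by $c'$ and separated by $c$. Let $k_0$ be the $w(c')$-weight of the pairs separated by $c'$ and joined by $c$. Put $k=k_0+k_1$. Then either $k_1\ge1$, or $k_1=0$ and $k_0\ge1$. Moreover,*

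$$M'-\lfloor k_0\rfloor\le M\le M'+2k_1,\qquad u'\le u+k_1,\qquad H'\le H+2Mk.$$

*Proof.* In a cluster of size $n$, a nonempty proper subset of size $s$ has cut weight $s(n-s)/(n-1)\ge1$. So a cluster of $c'$ that $c$ cuts into $j\ge2$ pieces contributes at least $j/2$ to $k_1$. If no cluster is cut, then $c$ merges two whole clusters and $k_0\ge1$.

The cut clusters produce at most $2k_1$ pieces in total, which gives $M\le M'+2k_1$. An item that is a singleton in $c$ but not in $c'$ is such a piece, which gives $u'\le u+k_1$.

Choose an independent uniform representative from each cluster of $c'$. Let $n_1,\dots,n_M$ count the representatives in the clusters of $c$. The expectation of $\sum_i\binom{n_i}2$ is $k_0$, so some choice has $\sum_i\binom{n_i}2\le\lfloor k_0\rfloor$. Since $n_i\le1+\binom{n_i}2$, we get $M'\le M+\lfloor k_0\rfloor$. Also

$$n_in_j\le\tfrac12(n_i^2+n_j^2)\le1+2\tbinom{n_i}2+2\tbinom{n_j}2.$$

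Hence $v'=\sum_i\binom{n_i}2+\sum_{i<j}n_in_j\le v+2Mk_0$. Adding the bound on $u'$ finishes the proof. □

### A.2 The information benchmark (Lemma 4)

**Lemma 4.** *The following hold, with constants locally uniform in $(p,q)$.*

*(a) If $\lambda$ gives mass $x$ to the joined pairs, then $J(\theta;\lambda)\le G_\theta(x)=J(\theta;\nu^{c,x})$. Consequently $\Gamma^*=\max_xG_\theta(x)\le\overline\Gamma$.*

*(b) If $uv>0$, then $\Gamma^*\ge\big(1-C\min\{H^{-1/2},\,1/\min(u,v)\}\big)\overline\Gamma$.*

*(c) If $uv>0$ and $N$ is large, every maximizer of $G_\theta$ has $x,y\ge1/(C\sqrt H)$.*

*Proof.* (a) The within-cluster $\lambda$-degrees of the $2u$ nonsingleton items sum to $2x$, so one of them is at most $a$. Splitting off that item, keeping $p$, and replacing $q$ by $t$ shows that $J\le S$. Some two clusters have mass at most $b$ between them, and merging them shows that $J\le U$.

Now take $\lambda=\nu^{c,x}$ and an alternative $(\tilde c,\tilde p,\tilde q)$. Suppose $\tilde c$ cuts a cluster of $c$. By Lemma 3, the newly separated pairs have weight at least one. With $t=\max\{q,\tilde q\}$, we have $d(p,\tilde q)\ge d(p,t)$, and both $d(q,\tilde q)$ and $d(q,\tilde p)$ are at least $d(q,t)$. Thus $D\ge S$. If no cluster is cut, all joined pairs stay joined and the newly joined pairs have weight at least one. Thus $D\ge U$.

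Choosing $t=q$ in $S$ and $t=p$ in $U$ gives

$$S\le ad_1,\qquad U\le bd_0.\tag{2}$$

Since $ua+vb=1$ and $1/\overline\Gamma=u/d_1+v/d_0$, it follows that $G_\theta\le\min\{ad_1,bd_0\}\le\overline\Gamma$.

(b) Convexity gives $d(p,t)\ge d_1-C|t-q|$, and Pinsker's inequality gives $d(q,t)\ge2(t-q)^2$. Minimizing over $t$, and treating $U$ likewise,

$$S\ge ad_1-Ca^2/y,\qquad U\ge bd_0-Cb^2/x.\tag{3}$$

At $\bar x=u/W$ we have $ad_1=bd_0=\overline\Gamma$, $a/y\le C/v$ and $b/x\le C/u$. This proves the bound involving $\min(u,v)$.

For the other bound, let $\eta=H^{-1/2}$ and $x=(\bar x+\eta)/(1+2\eta)$. Then $ad_1\ge\overline\Gamma/(1+2\eta)$ and $y\ge\eta/3$. The expression defining $S$ is nondecreasing in $a$ and $y$ separately, so we may apply (3) at these lower values. As $\overline\Gamma\le C\eta^2$, we obtain $S\ge(1-C\eta)\overline\Gamma$. The same holds for $U$.

(c) For $t\in[q,1/2]$ we have $d(p,t)\le d_1-(t-q)/C$ and $d(q,t)\le C(t-q)^2$. Taking $t-q$ to be a small constant times $\min\{1,a/y\}$ gives $S\le ad_1(1-\min\{1,a/y\}/C)$. At a maximizer, (b) therefore implies

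$$1-CH^{-1/2}\le\frac{\Gamma^*}{\overline\Gamma}\le\frac{uS}{d_1}+\frac{vU}{d_0}\le1-\frac{x\min\{1,a/y\}}C.$$

If $y\le1/2$, then $x\ge1/2$ and $a\ge1/(2H)$. For large $N$, the display then forces $y\ge1/(C\sqrt H)$. The bound on $x$ is symmetric. □

We also note that $J(\theta;\cdot)$ is continuous. Indeed, its infimum can be restricted to parameters in $[1/2,p]\times[q,1/2]$, where all divergences are bounded.

### A.3 Two known tools (Lemmas 5 and 6)

**Lemma 5** (Anonymous, 2026, Appendix A)**.** *Under any algorithm, $\mathbb P_\theta$-almost surely,*

$$-T^{-1}\log\Pi_T(\mathrm{Alt}(\theta))-J(\theta;\widehat\lambda_T)\to0.$$

*Proof.* By Azuma's inequality and Borel–Cantelli, each pair $e$ almost surely receives $T\widehat\lambda_{T,e}\mu_e(\theta)+o(T)$ positive responses. Fix such a path and a subsequence with $\widehat\lambda_T\to\lambda$.

The marginal likelihood of a partition $\tilde c$ is a product of two prior integrals of the form $\int t^{i}(1-t)^{j}$. In each, $(i/T,j/T)$ tends to a limit $(\alpha,\alpha')$ whose entries are both positive or both zero. The normalized logarithm of the integral tends to $\sup_t\{\alpha\log t+\alpha'\log(1-t)\}$, the supremum being over $\mathcal P$ or $\mathcal Q$. For the upper bound, use the supremum of the integrand. For the lower bound, integrate over a small interval around a near-maximizer, which has positive prior mass.

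Relative to the true likelihood, the marginal likelihood thus decays at rate $\inf_{\tilde p,\tilde q}D(\theta,(\tilde c,\tilde p,\tilde q);\lambda)$. This rate is zero for $\tilde c=c$. Summing over the finitely many partitions gives posterior rate $J(\theta;\lambda)$. Compactness of the simplex and continuity of $J$ finish the proof. □

**Lemma 6** (see Degenne, 2023)**.** *Suppose the error probability tends to zero at $\theta'$, and let $\lambda$ be a limit point of $\mathbb E_{\theta'}\widehat\lambda_T$. Then $E(\theta)\le D(\theta',\theta;\lambda)$ for all $\theta\in\mathrm{Alt}(\theta')$.*

*Proof.* The chain rule and data processing, applied to the event $\{\widehat c_T=c'\}$, give

$$T\,D(\theta',\theta;\mathbb E_{\theta'}\widehat\lambda_T)\ge\mathbb P_{\theta'}(\widehat c_T=c')\log\frac1{\mathbb P_\theta(\widehat c_T\ne c)}-\log2.$$

Divide by $T$ and pass to the subsequence. □

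### A.4 Proof of Theorem 1

For the second assertion, apply Lemma 6 at $(c',p,q)$. Use the split and the merge from the proof of Lemma 4(a), keeping $(p,q)$ unchanged. Their costs are at most $ad_1$ and $bd_0$, and the smaller of these is at most $\overline\Gamma(c',p,q)$.

For the first assertion, suppose that $E(c,p,q)\ge r\,\Gamma^*(c,p,q)$ for all $c$, where $0<r<\infty$. Let $M'=\lceil\sqrt{3N/\rho}\rceil$. Let $c'$ consist of $M'-1$ singletons and one large cluster of size $n=N-M'+1$. Put $W'=n/2+\rho v'$ and $\delta=\rho M'/W'$.

Take $\lambda$ from Lemma 6 at $(c',p,q)$. Let $z_1$ be its mass inside the large cluster, $z_2$ its mass between that cluster and the singletons, and $z_3$ its mass among the singletons. Consider three families of alternatives:

1. Move one item from the large cluster to a singleton cluster.
2. Merge a singleton with the large cluster.
3. Merge two singletons.

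All these partitions have $\min(u,v)\ge N/C$. The first family has $W\le W'+1$, and the other two have $W\le W'+1-\rho(M'-1)$. Set $g=(1-C/N)d_1/W'$ with $C$ large enough. By Lemma 4(b), $\Gamma^*\ge g$ on the first family and $\Gamma^*\ge(1+\delta)g$ on the others. Averaging Lemma 6 over each family gives

$$rg\le\frac{2d_1z_1}n+\frac{d_0z_2}{n(M'-1)},\qquad r(1+\delta)g\le\frac{d_0z_2}{M'-1},\qquad r(1+\delta)g\le\frac{d_0z_3}{\binom{M'-1}2}.$$

Multiply these by $\frac n{2d_1}$, by $\frac{M'-1}{d_0}-\frac1{2d_1}$, and by $\frac1{d_0}\binom{M'-1}2$, respectively. All three multipliers are positive for large $N$. The right sides then add to $z_1+z_2+z_3=1$, so

$$1\ge\frac{rg}{d_1}\Big[\frac n2+(1+\delta)\Big(\rho v'-\frac12\Big)\Big]\ge r\Big(1+\frac{\delta\rho v'}{W'}-\frac CN\Big).$$

Finally, $\delta\rho v'/W'=(1+O(N^{-1/2}))\beta(M')=\beta^*+O(1/N)$. Hence $r\le1-\beta^*+C/N$. □

### A.5 Proof of Theorem 4

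Split a cluster of $c$ to obtain $c'$. Then $v'=\binom{M+1}2$ and $u'\ge(N-M-1)/2$. Let $\theta'=(c',p,q')$ with $q'\in\mathcal Q$. Write $g=d(p,1/2)$, and note that $h=d(1/2,p)=d(1/2,q)$.

Posterior optimality and Lemma 5 give $J(\theta';\widehat\lambda_T)\to\Gamma^*(\theta')$ almost surely under $\theta'$. By Lemma 4(a), inequality (2) and bounded convergence, every limit point of $\mathbb E_{\theta'}\widehat\lambda_T$ gives mass at least $u'\Gamma^*(\theta')/d(p,q')$ to the pairs joined by $c'$. These pairs have the same mean under $\theta$ and $\theta'$. Lemma 6 therefore yields

$$E(\theta)\le\Big(1-\frac{u'\Gamma^*(\theta')}{d(p,q')}\Big)\max\{d(q',p),d(q',q)\}.\tag{4}$$

To bound $\Gamma^*(\theta')$ from below, evaluate $G_{\theta'}$ at $b=(1+C_1/N)g/(u'h)$ and $x=1-v'b$. For large $N$ we have $x\ge1/2$. Since $d(p,t)\ge g$ on $\mathcal Q$, we have $S\ge xg/u'$. The proof of (3) gives $U\ge b\,d(q',p)-Cb^2$ uniformly in $q'$, because the derivative of $d(q',\cdot)$ at $p$ is uniformly bounded.

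For suitable $C_1$ and large $N$, we have $bh-Cb^2\ge g/u'$. Thus

$$\liminf_{q'\uparrow1/2}\Gamma^*(\theta')\ge(1-v'b)g/u'.$$

Letting $q'\uparrow1/2$ in (4) gives $E(\theta)\le v'bh\le(1+C/N)\,2v'g/N$. Lemma 4(b) gives $\Gamma^*(\theta)\ge(1-C/\sqrt N)\,2d_1/N$, which proves the stated bound.

For the last assertion, put $z=2p-1$. Then

$$d(p,1/2)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\qquad d(p,1-p)=\sum_{j\ge1}\frac{2z^{2j}}{2j-1}.$$

The $j$-th terms have ratio $1/(4j)$. As $p\to1$, the first sum stays bounded and the second diverges. □

## B Proofs of the Upper Bounds

### B.1 From tables to errors (Lemma 1)

A *batch* is the set of responses collected from one pair during the initialization or during one step. A batch from $e$ with size $n\ge1$ and mean $\bar Y$ has *cost* $n\,d(\bar Y,\mu_e)$. Conditionally on the past,

$$\mathbb E\exp\{n\,d(\bar Y,\mu_e)\}=\sum_{j=0}^n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le B+1.$$

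There are at most $K(R+1)$ batches, so their total cost $\mathcal L$ satisfies $\mathbb E e^{\mathcal L}\le(B+1)^{K(R+1)}$.

In a sampling step, convexity gives

$$B\,d(m_e^{\rm new},\mu_e)\le(B-n_e)\,d(m_e,\mu_e)+n_e\,d(\bar Y,\mu_e).$$

Sum over pairs and sampling steps, telescope, and use $n_e\ge B\lambda_e(m)$. This shows that the initialization and sampling batches together cost at least $B\sum F(m)$, where the sum runs over the tables used in sampling steps. Separately, each comparison lost by $c$ costs at least $Bh$.

Let $R_s$ be the number of sampling steps and $V$ the number of votes for $c$. Each comparison removes a token, so $R-R_s\le R_s/A$, that is, $R_s\ge RA/(A+1)$.

Tokens are issued only when there is at most one holder. Hence there are never more than two holders, and if there are two, the newer has exactly one token. An error therefore implies that $c$ ends with at most one token. It has then lost at least $V/A-2$ comparisons. With $\phi=\min\{\Phi,h/A\}$, an error thus implies

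$$\mathcal L\ge B\phi(R_s-V)+B\phi(V-2A)\ge\frac A{A+1}\phi BR-2Bh.$$

We have $\phi\le h$, $R\le\sqrt T$ and $BR\ge T-CK\sqrt T$. Markov's inequality applied to $e^{\mathcal L}$ now proves the lemma. □

### B.2 Cost of a wrong table (Lemma 2)

The bounds with factors $1-C/\sqrt N$ and $1-\beta(M)-C\gamma$ need proof only for large $N$, since otherwise we may enlarge $C$. A table that casts no vote has an entry on the wrong side of $1/2$ in its triangle. Then $F\ge h/3$, which suffices because $\overline\Gamma\le C/N$.

So let $m$ vote for $c'\ne c$. We may assume that

$$F:=F(m)\le\overline\Gamma\le C/H\le C/N.$$

Here $\overline\Gamma,d_0,d_1,\rho$ refer to the true instance, while $x,y,a,b$ refer to $\nu=\nu^{c',x}$. Take $k_0,k_1,k$ from Lemma 3.

**Step 1: reduction to the two averages.** Put $\tilde\mu=\mu(c',p,q)$ and

$$\xi=|p'-p|,\qquad\zeta=|q'-q|,\qquad\epsilon=\xi+\zeta,$$
$$\Omega=x\xi^2+y\zeta^2,\qquad Q=\sum_e\nu_e(m_e-\tilde\mu_e)^2.$$

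Because $p'$ and $q'$ are weighted means, $Q=\Omega+\sum_e\nu_e(m_e-\mu_e(\theta'))^2$. Thus $Q\ge\Omega$, and Cauchy–Schwarz gives $Z\le1+\sqrt{\ell Q}$.

Where $c$ and $c'$ agree, $d(m_e,\mu_e)\ge2(m_e-\tilde\mu_e)^2$. Where they disagree, $d(m_e,\mu_e)\ge h$. Hence

$$ak_1+bk_0+Q\le CZF\le CF+CF\sqrt{\ell Q}\le CF+Q/2+C\ell F^2.$$

Since $\ell F\le C\gamma\le C$, we obtain for every $N$

$$ak_1+bk_0+\Omega\le CF.\tag{5}$$

For a sharper bound, let $e$ be joined by $c'$ and separated by $c$. The tangent to $d(\cdot,q)$ at $p$, together with $|m_e-p|\le1$, gives

$$d(m_e,q)\ge d_1+2(m_e-p)^2-C_2|m_e-p|.$$

For large $N$ we have $h\sqrt\ell\ge C_2$, and so

$$\psi_e\,d(m_e,q)\ge d(m_e,q)+h\sqrt\ell\,|m_e-p'|\ge d_1-C_2\xi+2(m_e-p)^2.$$

The other type of disagreement is symmetric. Summing with weights $\nu_e$,

$$ZF\ge k_1a(d_1-C\xi)+k_0b(d_0-C\zeta)+2Q.$$

On the other hand, $ZF\le F+Q+\ell F^2/4$. For large $N$, therefore,

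$$(1+C\gamma)F\ge k_1a(d_1-C\xi)+k_0b(d_0-C\zeta)+\Omega.\tag{6}$$

**Step 2: localization.** We first show that

$$a,b\ge1/(CH').\tag{7}$$

This is immediate if $u'v'=0$ or $x=1/2$, so exclude these cases.

Under Rule P we may assume that $F$ is below a small constant. This is automatic for large $N$, and otherwise the bound $F\ge\overline\Gamma/C$ already holds. Evaluating $G_{\theta'}$ at $u'/H'$ and using Pinsker's inequality gives $\Gamma^*(\theta')\ge(p'-q')^2/H'$.

If $x\ge1/2$, then $a\ge1/(2H')$, and (5) confines $p'$ to a fixed compact subset of $\mathcal P$. Thus $p'-q'\ge1/C$ and $d(q',p')\le C$. By (2), $b\ge\Gamma^*(\theta')/d(q',p')\ge1/(CH')$. The case $y\ge1/2$ is symmetric.

Under Rule E, whenever $u'v'>0$ we have $x,y\ge\gamma/2$, so (5) gives $\epsilon^2\le C/\ell$. For large $N$, the point $(p',q')$ is therefore close to $(p,q)$. The formula in Rule E is then in force, and $1/C\le\tau(\rho')\le C$. This gives (7).

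Now (5), (7) and Lemma 3 yield

$$F\ge\frac k{C(H+2Mk)}.$$

Since $k\ge1$ and $M\le2\sqrt H$, this gives $F\ge1/(CH)\ge\overline\Gamma/C$, the first claim for Rule P. Combined with $F\le C/H$, it also gives $k\le C+Ck/\sqrt N$. For large $N$, Lemma 3 then shows that

$$k\le C,\qquad|M-M'|\le C,\qquad H'\le CH.\tag{8}$$

Define $W'=u'+\rho v'$, using the true $\rho$, and let $\delta=\rho M'/W'\le C/\sqrt N$. Lemma 3 gives $u\ge u'-k_1$ and $v\ge v'-\lfloor k_0\rfloor M'$. Hence

$$W\ge W'\big(1-C/N-\lfloor k_0\rfloor\delta\big).\tag{9}$$

**Step 3: Rule P.** Suppose that $C_0\le M\le N-C_0$. By (8), $u',v'\ge(C_0-C)/2$. By (5), (7) and (8), $u'\xi^2+v'\zeta^2\le C$. These constants do not depend on $C_0$. We can thus choose $C_0$ so that $\epsilon$ is as small as needed and Lemma 4 applies at $\theta'$ with uniform constants.

Lemma 4(c) and (8) give

$$\Omega\ge\frac{\epsilon^2}{C\sqrt H}\ge\frac{\sqrt N\epsilon^2}{C}\,\overline\Gamma.$$

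By (2) at $\theta'$, both $a(d_1-C\xi)$ and $b(d_0-C\zeta)$ are at least $(1-C\epsilon)\Gamma^*(\theta')$. By Lemma 4(b) and (9),

$$\Gamma^*(\theta')\ge\Big(1-\frac C{\sqrt N}-C\epsilon\Big)\frac{d_1}{W'}\ge\Big(1-\frac C{\sqrt N}-C\epsilon\Big)\overline\Gamma.$$

Substitute into (6), use $k\ge1$, and minimize over $\epsilon$:

$$(1+C\gamma)F\ge\Big(1-\frac C{\sqrt N}-C\epsilon+\frac{\sqrt N\epsilon^2}C\Big)\overline\Gamma\ge\Big(1-\frac C{\sqrt N}\Big)\overline\Gamma.$$

Since $\gamma\le N^{-1/2}$, this proves the second claim for Rule P.

**Step 4: Rule E.** Let $\tau_0=\tau(\rho)=\rho(1+\delta)$, $a_0=1/(u'+\tau_0v')$ and $b_0=\tau_0a_0$. We claim that

$$a(d_1-C\xi)+\frac\Omega k\ge(1-C\gamma)a_0d_1,\qquad b(d_0-C\zeta)+\frac\Omega k\ge(1-C\gamma)b_0d_0,\tag{10}$$

where the constants on the left are those in (6).

If $v'=0$, then $a=a_0\le2/N$ and $\Omega=\xi^2$. Minimizing over $\xi$ bounds the first left side below by $a_0d_1-Ca_0^2$, which suffices. The case $u'=0$ is symmetric.

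Otherwise $\epsilon$ is small by Step 2, and $|\tau(\rho')-\tau_0|\le C\epsilon$. The definition of Rule E gives

$$(1+2\gamma)a\ge a_0-\frac{C\epsilon v'}{H'^2}+\frac\gamma{u'},\qquad(1+2\gamma)b\ge b_0-\frac{C\epsilon u'}{H'^2}+\frac\gamma{v'}.$$

Since $d_1-C\xi\ge d_1/2$ and $a_0\le C/H'$, it follows that

$$(1+2\gamma)a(d_1-C\xi)\ge a_0d_1-\frac{C\xi}{H'}-\frac{C\zeta v'}{H'^2}+\frac{\gamma d_1}{2u'}.$$

By (7) and (8), $\Omega/k\ge(u'\xi^2+v'\zeta^2)/(CH')$. Completing the two squares gives

$$\frac\Omega k-\frac{C\xi}{H'}-\frac{C\zeta v'}{H'^2}\ge-\frac C{H'u'}-\frac{Cv'}{H'^3}\ge-\frac C{H'u'}.$$

As $\gamma\ge\ell/(2H')$, the term $\gamma d_1/(2u')$ outweighs this loss for large $N$. This proves the first inequality in (10). The second follows by exchanging the two types of pair.

Multiply the inequalities in (10) by $k_1$ and $k_0$, add them, and use (6). Since $b_0d_0=(1+\delta)a_0d_1$,

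$$\frac F{\overline\Gamma}\ge(1-C\gamma)\,\frac{(k_1+(1+\delta)k_0)\,W}{W'+\delta\rho v'}.$$

By (9), the numerator is at least $(1-C/N)W'$ in each of three cases:

- If $k_0<1$, then $k_1\ge1$ and $W\ge(1-C/N)W'$.
- If $1\le k_0<2$, use $(1+\delta)(1-\delta-C/N)\ge1-C/N$.
- If $k_0\ge2$, use $2(1-C/\sqrt N)\ge1$.

Consequently $F/\overline\Gamma\ge1-C\gamma-\rho^2M'v'/W'^2$. Finally,

$$2W'\ge N+\rho M'^2-(1+\rho)M'\ge(1-C/\sqrt N)(N+\rho M'^2).$$

Together with (8) and the Lipschitz bound on $\beta$, this gives

$$\rho^2M'v'/W'^2\le(1+C/\sqrt N)\beta(M')\le\beta(M)+C/N.$$

This proves the claim for Rule E. □

### B.3 Proofs of Theorems 2 and 3

**Error probability.** We have $A/(A+1)\ge1-\gamma\ge1/2$ and $h/A\ge h\gamma/2$. The latter is at least $\overline\Gamma/C$ for every $N$, and at least $\overline\Gamma$ for large $N$. Lemmas 1 and 2, together with $\overline\Gamma\ge\Gamma^*$, give all the stated error exponents and the finite-budget bound (1).

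**Posterior optimality of Rule P.** Fix $N$ and $\theta$. Let $m_j$ be the table after $j$ steps, and put $X_j=m_{j,e}-\mu_e$. In a sampling step, write $t=n_e/B\in[0,1]$. Hoeffding's lemma and convexity give, for every real $s$,

$$\mathbb E[e^{sX_{j+1}}\mid\text{past}]\le\exp\Big((1-t)sX_j+t\frac{s^2}{8B}\Big)\le e^{sX_j}+e^{s^2/(8B)}.$$

A comparison leaves the table unchanged, and $\mathbb Ee^{sX_0}\le e^{s^2/(8B)}$. Hence $\mathbb Ee^{sX_j}\le(j+1)e^{s^2/(8B)}$. Chernoff's bound and a union bound yield

$$\mathbb P_\theta\Big(\max_{0\le j\le R}\|m_j-\mu\|_\infty>T^{-1/8}\Big)\le2K(R+1)^2e^{-2T^{1/4}}.$$

This is summable in $T$. Almost surely, for all large $T$, every table is therefore within $T^{-1/8}$ of $\mu$. All tables then vote for $c$, and all $R$ steps are sampling steps.

As $m\to\mu$, each defined average $p'$ or $q'$ tends to its true value, and every $\psi_e\to1$. Joint continuity of $G$ shows that the chosen $x$ satisfies $G_\theta(x)\to\Gamma^*(\theta)$. By Lemma 4(a) and continuity of $J$, we get $J(\theta;\lambda(m))\to\Gamma^*(\theta)$.

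On nonnegative vectors, $J(\theta;\cdot)$ is nondecreasing, homogeneous and superadditive. Since $T\widehat\lambda_T\ge B\sum_{j<R}\lambda(m_j)$ coordinatewise and $BR/T\to1$,

$$\Gamma^*(\theta)\ge J(\theta;\widehat\lambda_T)\ge\frac BT\sum_{j<R}J(\theta;\lambda(m_j))\longrightarrow\Gamma^*(\theta)$$

almost surely. Lemma 5 converts this into the optimal posterior exponent. □
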